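# On generalization bounds, projection dimension, and the typical consistent classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *projection dimension* $K$ of a labeled sample is the expected number of random projections needed to keep it linearly separable. We prove that a uniformly random hyperplane consistent with $m$ examples, chosen in the original space, has error at most $(20K+2\ln\frac1\delta)/m$ with probability $1-\delta$. The bound holds for every distribution, assumes no margin, and has no logarithmic factor. In particular, a random consistent hyperplane and the Bayes point are optimal PAC learners for halfspaces. The maximum margin classifier satisfies no bound in terms of $K$. We extend the result to non-separable data and prove a converse: a random consistent hyperplane generalizes only if the distribution tolerates random projection.

## 1 Introduction

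A small sample in a space of very high dimension is usually consistent with a huge set of hyperplanes. When can such a hyperplane be trusted? Garg, Har-Peled and Roth [GHR02] proposed an answer. If the data survives a random projection to $k$ dimensions, then $k$ should govern generalization, even though the learner never projects.

Their bound, and the uniform bounds of Kabán and Durrant [KD17], project a given classifier together with the data and count the signs that flip. This count is determined by the margin distribution, so the results are margin bounds. But a sample can remain separable after projection although every classifier has a negligible margin on a constant fraction of it.

We prove the proposal with no reference to margins. Draw random features $r_1^Tx,r_2^Tx,\dots$ until the sample $S$ is separable in them, and let $K(S)$ be the expected number drawn. We show that a uniformly random hyperplane $h$ consistent with $S$ satisfies, with probability $1-\delta$,

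$$\bar E(h)\le \frac{20K(S)+2\ln(1/\delta)}{m}. \tag{1}$$

Here $\bar E$ is the true error and $m$ is the sample size. The same holds, up to a factor $e$, for the centroid of the consistent hyperplanes, known as the Bayes point [HGC01]. It cannot hold for all consistent hyperplanes. We give a distribution with $K(S)=O(\ln m)$ on which the support vector machine (SVM) has error about $1/2$.

Earlier guarantees are of three kinds. We omit constants and the confidence term.

* **Dimension.** In $\mathbb R^n$ every consistent hyperplane has error $n\ln(m/n)/m$ [BEHW89], and the logarithm is needed in the worst case (see [KL26]). The SVM achieves the optimal rate $n/m$ [BHMZ20].
* **Margin.** Every hyperplane with margin $\gamma$ has error $\ln(e\gamma^2m)/(\gamma^2m)$ [LS25], and the SVM achieves $1/(\gamma^2m)$ [HK26].
* **Volume.** If a fraction $\mathrm{vol}(S)$ of all directions is consistent with $S$, a random one has error $\ln(1/\mathrm{vol}(S))/m$ [McA99, HG01]. Bounds of this type can be vacuous even for thresholds on the line [LM20].

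Up to constants, $K(S)$ is at most each of $n$, $\gamma^{-2}\ln(em)$ and $\ln(1/\mathrm{vol}(S))$. It can be exponentially smaller than all three.

To our knowledge, (1) is new even with $n$ in place of $K(S)$. The rate $n/m$ was known for a random consistent hyperplane on average over a random target [HKS94], and the abundance of good interpolators has been studied in particular data models [TKM21]. Our bound holds for every target and every distribution.

We also prove a converse. If a random consistent hyperplane reaches error $\varepsilon$ from $m$ examples, then a random projection to $3m$ dimensions admits a classifier with essentially the same error.

Section 2 defines the projection dimension and Section 3 proves the bound. Section 4 proves the converse and compares the bound with earlier ones.

## 2 Preliminaries

Examples $(x,y)\in\mathbb R^n\times\{-1,1\}$, with $\|x\|=1$, are drawn from an arbitrary distribution $\mathcal D$. We write $z=yx$. The sample $S$ consists of $m$ independent examples $z_1,\dots,z_m$, and sub-samples are identified with their index sets. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$, $\varphi$ is its density, and $C$ denotes absolute constants.

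**Definition 2.1** The *empirical* and *expected* errors of $h\in\mathbb R^n$ are
$$\hat E(h,S)=\tfrac1m\,|\{i: h^Tz_i\le0\}|,\qquad \bar E(h)=\Pr_{\mathcal D}[h^Tz\le 0].$$

**Definition 2.2 (version space)** For $T\subseteq S$ let $V_T=\{h: h^Tz_i>0\ \text{for all } i\in T\}$ and $\mathrm{vol}(T)=\Pr[g\in V_T]$. We call $T$ *separable* if $V_T\neq\emptyset$. In that case $Q_T$ is the law of $g$ conditioned on $V_T$, and its mean $\mu_T$ is the *Bayes point*.

Since $V_T$ is a cone, the direction of $h\sim Q_T$ is uniform among those consistent with $T$. If $T$ spans a subspace of dimension $r$, the component of $h$ in this subspace has squared norm distributed as $\chi^2_r$. The orthogonal component is an independent standard Gaussian.

**Definition 2.3 (projection dimension)** Let $R_k$ be the matrix whose rows are the first $k$ of a sequence of independent standard Gaussian vectors. For nonempty separable $T$, let $k(T)$ be the least $k$ for which $\{R_kz_i\}_{i\in T}$ is separable. The *projection dimension* is $K(T)=E[k(T)]$, with $K(\emptyset)=0$.

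This is the linear case of the "intrinsic dimension" measured empirically in [LFLY18]. Separability after projection was studied in [BMR17]. It is governed by conic integral geometry.

**Theorem 2.4 (see [ALMT14, MT14])** *Let $\mathcal C\subset\mathbb R^n$ be a polyhedral cone that is not a subspace. There is a probability vector $(v_0,\dots,v_n)$ such that:*

1. *the squared norm of the projection of $g$ onto $\mathcal C$ has the mixture law $\sum_j v_j\chi_j^2$;*
2. *$\sum_{j\text{ odd}}v_j=1/2$;*
3. *a uniformly random subspace of codimension $k$ meets $\mathcal C\setminus\{0\}$ with probability $2(v_{k+1}+v_{k+3}+\cdots)$.*

Put $\kappa(T)=E[\mathrm{dist}(g,V_T)^2]$, which is nondecreasing in $T$. The distance is 1-Lipschitz in $g$, so Gaussian concentration gives
$$\Pr[\mathrm{dist}(g,V_T)\le s]\ge\rho\quad\Longrightarrow\quad\kappa(T)\le\big(s+\sqrt{2\ln(1/\rho)}\big)^2+1. \tag{2}$$

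**Lemma 2.5** *For nonempty separable $T$ we have $K(T)=\kappa(T)+\frac12$. If $\Pr[k(T)\le k]\ge\rho$, then $K(T)\le 4k+4\ln(4/\rho)+2$.*

**Proof:** Let $\mathcal C$ be the cone generated by $\{z_i\}_{i\in T}$. Its polar is the closure of $-V_T$. Hence $\mathrm{dist}(g,V_T)^2$ has the law in part 1, and $\kappa(T)=\sum_j jv_j$.

The projected points fail to be separable exactly when their convex hull contains $0$, that is, when $\ker R_k$ meets $\mathcal C\setminus\{0\}$. Therefore
$$K(T)=\sum_{k\ge0}\Pr[k(T)>k]=\sum_j2\lceil j/2\rceil v_j=\kappa(T)+\tfrac12 .$$

By parts 2 and 3, $\Pr[k(T)\le k]=2(v_{k-1}+v_{k-3}+\cdots)$. If this is at least $\rho$, then part 1 and Markov's inequality give $\Pr[\mathrm{dist}(g,V_T)^2\le 2k]\ge\rho/4$. Now apply (2). ■

Thus a single quadratic program, the one computing $\mathrm{dist}(g,V_S)$, estimates $\sqrt{K(S)}$ to within an additive constant with high probability.

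## 3 A Projection Dimension based Bound

The main result is the following.

**Theorem 3.1** *Let $0<\delta<1$. When $S$ is separable, draw $h\sim Q_S$ and put*
$$B=\frac{\min\{20K(S),\,5n\}+2\ln(1/\delta)}{m}.$$

*(a) With probability at least $1-\delta$ over $S$ and $h$, either $S$ is not separable or $\bar E(h)\le B$.*

*(b) With probability at least $1-\delta$ over $S$, either $S$ is not separable or $\bar E(\mu_S)\le eB$.*

*(c) If samples are almost surely separable, and $S^+$ is a sample of size $m+1$, then*
$$E[\bar E(h)]\le \frac{E\min\{8K(S^+),\,2n\}}{m+1}.$$

Every learner needs $\Omega((n+\ln\frac1\delta)/\varepsilon)$ examples to reach error $\varepsilon$ in the worst case [EHKV89]. Both classifiers are therefore optimal PAC learners.

For noisy data, the learner may discard any examples it likes after seeing the sample.

**Theorem 3.2** *Let $0<\delta<1$ and $0<\eta\le\frac12$. Let a separable $T\subseteq S$ be chosen by any measurable rule, let $q=m-|T|$, and draw $h\sim Q_T$. With probability at least $1-\delta$,*
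$$\bar E(h)\le(1+2\eta)\hat E(h,S)+\frac{2\eta q}{m}+\frac{32K(T)\ln(1/\eta)+2\ln(1/\delta)}{\eta m}.$$

Note that $\hat E(h,S)\le q/m$.

### 3.1 Proving the Projection Dimension Bound

The proof has a geometric part and a probabilistic part. The first bounds the expected number of leave-one-out mistakes by $2\|\mu_T\|^2$, and bounds this by the projection dimension. The second shows that few leave-one-out mistakes force $Q_T$ to be dominated by the corresponding law for a random sub-sample. The remaining examples then serve as a test set.

**Definition 3.3 (leave-one-out mistakes)** For separable $T$ and $i\in T$, let
$$p_i(T)=1-\frac{\mathrm{vol}(T)}{\mathrm{vol}(T\setminus i)}=\Pr_{h\sim Q_{T\setminus i}}[h^Tz_i\le0].$$
Put $\Lambda(T)=\sum_{i\in T}p_i(T)$ and $d(T)=\max_{J\subseteq T}\Lambda(J)$.

The first lemma uses a Gaussian form of the classical decomposition of a polytope into pyramids over its facets.

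**Lemma 3.4** *For separable $T$, $\Lambda(T)\le2\|\mu_T\|^2$.*

**Proof:** For a facet $F$ of the closure of $V_T$, let $z_F$ be its inner unit normal and let $a_F=\mathrm{vol}(T)^{-1}\int_F\varphi$. Since $h\varphi(h)=-\nabla\varphi(h)$, the divergence theorem gives
$$\mu_T=\sum_Fa_Fz_F,\qquad\text{and so}\qquad\|\mu_T\|^2=\sum_Fa_F\,\mu_T^Tz_F. \tag{3}$$
All terms of the last sum are nonnegative, because $\mu_T\in V_T$.

Fix $i$ with $p=p_i(T)>0$. The hyperplane $z_i^\perp$ cuts $V_{T\setminus i}$, and the closure of this section is a facet $F$ with $z_F=z_i$. Different such indices give different facets, since a repeated example has $p_i=0$.

Let $f$ be the density of $h^Tz_i$ under $Q_{T\setminus i}$, and let $\Psi$ be its distribution function. Then $\Psi(0)=p$ and $f(0)=(1-p)a_F$.

Marginals and distribution functions of log-concave densities are log-concave (see [LV07]). Thus $f/\Psi$ is nonincreasing, and for $s\ge0$,
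$$f(s)\le f(0)\Psi(s)/p\le f(0)/p .$$
So under $Q_T$ the variable $h^Tz_i$ is nonnegative and has density at most $a_F/p$. Such a variable has mean at least $p/(2a_F)$. Hence $p\le2a_F\,\mu_T^Tz_F$. Sum over $i$ and use (3). ■

The next lemma is where random projection enters. Its proof compares the version space with a perturbed copy of itself. The volume cancels, however small it is.

**Lemma 3.5** *For separable $T$, $\|\mu_T\|^2\le4\kappa(T)$.*

**Proof:** Drop $T$ from the notation. Let $\Pi(g)$ be the point of the closure of $V$ nearest to $g$. Put $u(g)=\sqrt2\,(\Pi(g)-g)$ and $\bar u=E[u]$, so that $E\|u\|^2=2\kappa$. Define a map $(h,g)\mapsto(h',g')$ of $\mathbb R^{2n}$ by
$$h'=\frac{(h+u(g))+\sqrt2\,g}{\sqrt3},\qquad g'=\frac{\sqrt2\,(h+u(g))-g}{\sqrt3}.$$
It is the shear $(h,g)\mapsto(h+u(g),g)$ followed by an orthogonal map. It is therefore a bijection that preserves Lebesgue measure, and
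$$\|h'\|^2+\|g'\|^2=\|h+u\|^2+\|g\|^2.$$

If $h\in V$, then $h'=(h+\sqrt2\,\Pi(g))/\sqrt3$ is in $V$ as well. Hence, for any fixed $c\in\mathbb R^n$,
$$\mathrm{vol}(T)=\iint_{h'\in V}\varphi(h')\varphi(g'-c)\ \ge\iint_{h\in V}\varphi(h)\varphi(g)\exp\Big(-h^Tu-\frac{\|u\|^2}2+c^Tg'-\frac{\|c\|^2}2\Big).$$

After division by $\mathrm{vol}(T)$, the right side is an expectation over independent $h\sim Q_T$ and $g$. By Jensen's inequality the exponent has nonpositive mean. Choosing $c=E[g']=\sqrt{2/3}\,(\mu+\bar u)$ gives
$$\tfrac13\|\mu+\bar u\|^2\le\mu^T\bar u+\kappa .$$
Consequently $3\kappa\ge\|\mu\|^2-\mu^T\bar u+\|\bar u\|^2\ge\frac34\|\mu\|^2$. ■

We also have $\|\mu_J\|^2\le E_{Q_J}\|h\|^2=n$. Applying both lemmas to every $J\subseteq T$, and using the monotonicity of $\kappa$, we obtain
$$d(T)\le\min\{8K(T),\ 2n,\ |T|\}. \tag{4}$$

If $d$ examples determine a classifier, then sampling at rate $\alpha$ retains them with probability $\alpha^d$. This observation underlies [CS89] and the analysis of stable compression schemes in [BHMZ20]. No small set of examples need determine $Q_T$, but the same inequality holds for volumes.

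**Lemma 3.6** *Let $T$ be separable, and let $J$ contain each element of $T$ independently with probability $\alpha\in(0,1]$. Then*
$$E\left[\frac{\mathrm{vol}(T)}{\mathrm{vol}(J)}\right]\ge\alpha^{d(T)}.$$

**Proof:** Let $G(J)=\mathrm{vol}(T)/\mathrm{vol}(J)$ and $H(\alpha)=E[G(J)]$. For $i\in J$ we have $G(J)-G(J\setminus i)=G(J)p_i(J)$. Differentiating the product measure gives
$$\alpha H'(\alpha)=E\sum_{i\in J}\big(G(J)-G(J\setminus i)\big)=E[G(J)\Lambda(J)]\le d(T)H(\alpha).$$
So $\alpha^{-d(T)}H(\alpha)$ is nonincreasing, and it equals $1$ at $\alpha=1$. ■

We now use $Q_J$ as a prior learned from part of the sample, a device that appears in [APS06].

**Lemma 3.7** *Let $0<\alpha<1$ and $0<\beta\le1$. For separable $T\subseteq S$, with $d=d(T)$ and $q=m-|T|$, put*
$$X_T=\alpha^{d}(1-\alpha)^{q}\int(1-\beta)^{m\hat E(h,S)}\,e^{(1-\alpha)\beta(m-d)\bar E(h)}\,dQ_T(h),$$
*where $0^0=1$. Then $E_S[\max_TX_T]\le1$.*

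**Proof:** Write $t=t(h)=e^{\beta\bar E(h)}$, and consider
$$X=\sum_{J\subseteq S\text{ separable}}\alpha^{|J|}(1-\alpha)^{m-|J|}\int(1-\beta)^{m\hat E(h,S)}\,t^{\,m-|J|}\,dQ_J(h).$$
Fix an index set $J$ and condition on its examples. A vector $h\in V_J$ errs only outside $J$, where the examples are still independent draws from $\mathcal D$. The integrand therefore has conditional mean $\big((1-\beta\bar E(h))\,t\big)^{m-|J|}\le1$. Hence $E[X]\le1$.

It remains to show that $X\ge X_T$ for each $T$. Keep only the terms with $J\subseteq T$, and integrate only over $V_T$. On this set $dQ_J=\frac{\mathrm{vol}(T)}{\mathrm{vol}(J)}dQ_T$.

Fix $h\in V_T$ and let $s=\alpha+(1-\alpha)t$. Lemma 3.6, with rate $\alpha/s$, gives
$$\sum_{J\subseteq T}\alpha^{|J|}\big((1-\alpha)t\big)^{m-|J|}\frac{\mathrm{vol}(T)}{\mathrm{vol}(J)}\ \ge\ \big((1-\alpha)t\big)^q\,s^{|T|}\,(\alpha/s)^d.$$
Since $t\ge1$, $s\ge t^{1-\alpha}$ and $d\le|T|$, the right side is at least $\alpha^d(1-\alpha)^q\,t^{(1-\alpha)(m-d)}$. Multiply by $(1-\beta)^{m\hat E(h,S)}$ and integrate against $Q_T$. ■

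**Proof of Theorem 3.1:** Take $\alpha=\frac12$, $\beta=1$ and $T=S$ in Lemma 3.7. With $d=d(S)$,
$$E\Big[\mathbf 1\{S\text{ separable}\}\;2^{-d}e^{(m-d)\bar E(h)/2}\Big]\le1. \tag{5}$$
By Markov's inequality and $\bar E\le 1$, with probability at least $1-\delta$ either $S$ is not separable or
$$m\bar E(h)\le(1+2\ln2)\,d(S)+2\ln(1/\delta). \tag{6}$$
Since $1+2\ln 2<2.4$, part (a) follows from (4).

By Jensen's inequality, (5) and hence (6) also hold with $\int\bar E\,dQ_S$ in place of $\bar E(h)$. We now argue as in [GNT04]. A halfspace containing the mean of a log-concave distribution has mass at least $1/e$ (see [LV07]). So if $\mu_S$ errs on $z$, then $h\sim Q_S$ errs on $z$ with probability at least $1/e$. Thus $\bar E(\mu_S)\le e\int\bar E\,dQ_S$, which proves (b).

By exchangeability, $E[\bar E(h)]=E[\Lambda(S^+)]/(m+1)$. Together with (4) this proves (c). ■

**Proof of Theorem 3.2:** Take $\alpha=\eta^2$ and $\beta=\eta$ in Lemma 3.7. With probability at least $1-\delta$,
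$$\eta(1-\eta^2)(m-d)\bar E(h)\le m\hat E(h,S)\ln\tfrac1{1-\eta}+q\ln\tfrac1{1-\eta^2}+2d\ln\tfrac1\eta+\ln\tfrac1\delta .$$
Use $\ln\frac1{1-s}\le s+s^2$ for $s\le\frac12$, divide by $\eta(1-\eta^2)$, and add $d\,\bar E(h)\le d$. This gives
$$m\bar E(h)\le(1+2\eta)\,m\hat E(h,S)+2\eta q+\frac{4d\ln(1/\eta)+2\ln(1/\delta)}\eta .$$
Finally, $d\le8K(T)$ by (4). ■

## 4 Analysis

We now show that tolerance to random projection is also necessary. Define the *optimal projection profile* of $\mathcal D$ by
$$P_k(\mathcal D)=E_{R_k}\ \inf_{a\in\mathbb R^k}\bar E(R_k^Ta).$$
This is the error of the best classifier after a random projection. Taking $a=R_kh$ shows that it is at most $\bar E(h)$ plus the projection profile of $h$ in the sense of [GHR02], for every $h$.

The *trimmed learner* chooses a separable $T\subseteq S$ minimizing $K(T)+(m-|T|)$ and outputs $h\sim Q_T$. We do not claim that it is efficient.

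**Theorem 4.1** *For every $\mathcal D$, the expected error $\varepsilon_m$ of the trimmed learner satisfies*
$$P_{3m}-e^{-m/12}\ \le\ \varepsilon_m\ \le\ C\,\min_{k\ge1}\Big(\frac km+P_k\ln\frac e{P_k}\Big).$$
*The lower bound holds for every rule that chooses a separable $T$, including $T=S$ for separable data.*

So vanishing error after projection to $o(m)$ dimensions is sufficient for vanishing error from $m$ examples. Vanishing error after projection to $3m$ dimensions is necessary.

**Proof:** For the upper bound, fix $k$ and $S$. Let $\bar q$ be the mean, over $R_k$, of the least number of mistakes on $S$ of a classifier $R_k^Ta$. Then $E_S[\bar q]\le mP_k$.

With probability at least $\frac12$, some $T$ omitting at most $2\bar q$ examples is separable after projection. There are at most $N=(em/\bar q)^{2\bar q}$ such sets, where $N=1$ if $\bar q=0$. One of them is therefore separable after projection with probability at least $1/(2N)$. By Lemma 2.5 it satisfies
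$$K(T)+(m-|T|)\le C\big(k+\bar q\ln(em/\bar q)\big).$$
The learner's choice does at least as well. Integrate the tail bound of Theorem 3.2 with $\eta=\frac12$, and use that $s\ln(e/s)$ is concave and increasing on $[0,1]$.

For the lower bound, we find an exact sample from $Q_T$ inside the random subspace. Let $k=3m$, let $L$ be the span of $T$, and let $r=\dim L\le m$. Split $R_k^T=A+A'$ into its independent components in $L$ and $L^\perp$. Independently of $R_k$, draw the $L$-component $h_L$ of a vector from $Q_T$.

Let $a_0$ be the solution of $Aa_0=h_L$ of least norm. By the standard law of a quadratic form in an inverse Wishart matrix, $\|a_0\|^2$ is a ratio $\chi^2_r/\chi^2_{k-r+1}$ of independent variables. Chernoff's bound with parameter $1/6$ gives
$$\Pr[\|a_0\|>1]\le(3/2)^{m/2}(3/4)^m\le e^{-m/12}.$$

If $\|a_0\|\le1$, add an element of $\ker A$ to $a_0$ to obtain a unit vector $a$. Otherwise let $a$ be a fixed unit vector. In both cases $a$ is chosen without looking at $A'$, so $A'a$ is an independent standard Gaussian in $L^\perp$. Hence $h=h_L+A'a$ has law $Q_T$ given $S$. Except with probability $e^{-m/12}$ we have $h=R_k^Ta$. Therefore $P_{3m}\le E[\bar E(h)]+e^{-m/12}$. ■

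The geometric part of the proof can also be reversed on each individual sample. Let $\Sigma_S$ be the covariance of $Q_S$. Then $\|\mu_S\|^2=\mathrm{tr}(I-\Sigma_S)$, which is MacKay's effective number of parameters [Mac92].

**Theorem 4.2** *Every separable sample $S$ of size $m\ge1$ satisfies*
$$\tfrac12\kappa(S)\le\mathrm{tr}(I-\Sigma_S)\le4\kappa(S)\qquad\text{and}\qquad\tfrac18d(S)\le K(S)\le C\,d(S)\ln\frac{em}{d(S)}.$$

**Proof:** Lemma 3.5 and (4) give the second and third inequalities.

For the first, we use Caffarelli's theorem [Caf00]. Since $Q_S$ has a log-concave density relative to the Gaussian, it is the law of $F(g)$ for a Lipschitz map $F$ with symmetric Jacobian $0\preceq\nabla F\preceq I$. Gaussian integration by parts and the Poincaré inequality give
$$E[g^TF(g)]=E\,\mathrm{tr}\nabla F\ge E\,\mathrm{tr}\big((\nabla F)^2\big)\ge\mathrm{tr}\,\Sigma_S .$$
Since $E\|F(g)\|^2=n$, we get $\kappa(S)\le E\|F(g)-g\|^2\le2\,\mathrm{tr}(I-\Sigma_S)$.

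For the last, write $d=d(S)$. A single example has $\Lambda=\frac12$, so $\frac12\le d\le m$. Put $\alpha=d/m$, $\rho=\alpha^d$ and $\ell=d\ln(em/d)$.

In Lemma 3.6 we have $E[e^{|J|}]\le e^{2d}$. So $|J|\le2d+\ln(2/\rho)\le4\ell$ except with probability $\rho/2$. The ratio $\mathrm{vol}(S)/\mathrm{vol}(J)$ is at most $1$ and has mean at least $\rho$. Hence some $J$ with $|J|\le4\ell$ has $Q_J(V_S)\ge\rho/2$.

Couple $h\sim Q_J$ with $g$ so that their components orthogonal to the span of $J$ agree. Then $\|h-g\|$ is at most a sum of two $\chi$ variables, each with at most $4\ell$ degrees of freedom. It exceeds $C\sqrt\ell$ with probability at most $\rho/4$. Thus $\mathrm{dist}(g,V_S)\le C\sqrt\ell$ with probability at least $\rho/4$, and (2) completes the proof. ■

### 4.1 Comparison with Existing Bounds

Each of the classical measures bounds the projection dimension.

**Lemma 4.3** *Let $T\subseteq S$ be separable, and let $h$ be a unit vector with margins $\nu_i=h^Tz_i>0$ on $T$. For every $k\ge0$,*
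$$K(T)\le\mathrm{rank}(T),\qquad\kappa(T)\le2\ln\frac1{\mathrm{vol}(T)},\qquad\kappa(T)\le k+\sum_{i\in T}\frac2{\nu_i^2}\,e^{-k\nu_i^2/2}.$$
*In particular, if all $\nu_i\ge\gamma$, then $\kappa(T)\le2\gamma^{-2}\ln(em)$.*

**Proof:** For $k=\mathrm{rank}(T)$, the map $R_k$ is almost surely injective on the span of $T$. This gives the first bound.

Talagrand's transportation inequality [Tal96] couples $g$ with a draw from $Q_T$ so that their mean squared distance is at most twice the relative entropy of $Q_T$. That entropy is $\ln(1/\mathrm{vol}(T))$, which gives the second.

For the third, $g+th$ lies in the closure of $V_T$ when $t=\max_i(-g^Tz_i)_+/\nu_i$. Integrate $\Pr[t^2>s]\le\sum_ie^{-s\nu_i^2/2}$ over $s\ge k$. For the last claim take $k=2\gamma^{-2}\ln m$. ■

Under a margin assumption, (6) gives more than this lemma. The Gaussian isoperimetric inequality holds for Gaussians conditioned on convex sets [BL96]. In the proof of Lemma 3.4 it yields $f(0)\ge\sqrt{2/\pi}\,\min(p,1-p)$, so $p\le\sqrt{\pi/2}\,a_F$. Taking the inner product of the first identity in (3) with a unit separator of margin $\gamma$ gives $\sum_Fa_F\le\|\mu_T\|/\gamma$. Hence
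$$d(S)\le\frac{\sqrt{2\pi\kappa(S)}}{\gamma}\le\frac{4\sqrt{\ln(em)}}{\gamma^2}.$$
When a margin is all that is known, the SVM bound of [HK26] is still better than ours by the factor $\sqrt{\ln(em)}$.

In general, however, the SVM does not adapt to the projection dimension.

**Theorem 4.4** *For every $m\ge2$ there is a separable distribution on which every sample has $K(S)\le4\ln m+7$. On this distribution, with probability at least $1-2(3/4)^m$, the maximum margin classifier has error at least $\frac12-\frac1{2m}$.*

**Proof:** Let $N=m^2$ and $\epsilon=e^{-m}$, and let $e_1,e_2,e_3,f_1,\dots,f_N$ be orthonormal. Give probability $\frac14$ to each of $z_+$ and $z_-$, and probability $\frac1{2N}$ to each $z^{(j)}$, where
$$z_\pm=\frac{\epsilon e_1\pm e_2}{\sqrt{1+\epsilon^2}},\qquad z^{(j)}=\frac{e_3-e_1+f_j}{\sqrt3}.$$
The vector $e_1+2e_3$ separates these points.

Replacing the first three coordinates of $g$ by $0$, $0$ and $\max_j|g^Tf_j|$ gives a point in the closure of $V_S$. So
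$$\kappa(S)\le3+E\max_j|g^Tf_j|^2\le5+2\ln(2N),$$
which implies the bound on $K(S)$.

With the stated probability, $S$ contains both $z_+$ and $z_-$. Suppose it also contains $M\le m$ distinct points $z^{(j)}$. The shortest $w$ with $w^Tz\ge1$ on $S$ has
$$w_1=\frac{\sqrt{1+\epsilon^2}}{\epsilon},\qquad w_2=0,\qquad w_3=\frac{M(\sqrt3+w_1)}{M+1},$$
and $w^Tf_j=0$ for every unseen $j$. Then $w_3-w_1=(\sqrt3M-w_1)/(M+1)<0$, so $w$ misclassifies every unseen $z^{(j)}$. These points have total probability at least $\frac12-\frac1{2m}$. ■

On this distribution the rank of the sample is about $m/2$, and $\ln(1/\mathrm{vol}(S))\ge m$ once both $z_\pm$ are drawn. Every unit vector has margin at most $e^{-m}$ on a quarter of the distribution. So the dimension, volume and margin distribution bounds all stay above a constant. Theorem 3.1 gives $O((\ln m)/m)$, both for a random consistent hyperplane and for the Bayes point.

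## 5 Conclusions

The dimension to which a sample can be randomly projected bounds the error of a typical consistent hyperplane at the optimal rate, and Theorems 4.1 and 4.2 give converses. Up to constants, this dimension equals the Bayesian effective number of parameters, and it can be estimated by one quadratic program.

Two questions remain open. The first is whether the constant $8$ in Theorem 3.1(c) can be lowered to $2$. The second is whether the factor $\ln(e/P_k)$ in Theorem 4.1 is needed.
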